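# Bias Dominance in Instrumental Variable Estimation beyond Homoscedasticity

Claude

*Autonomous unpublished manuscript*

*Working paper, January 2027*

**Abstract.** With homoscedastic Normal noise, first-stage shrinkage can lower the bias of two-stage least squares (2SLS) uniformly. I determine all noise covariances for which a uniform improvement exists, in the model with one endogenous regressor and at least two instruments, under a mild growth condition on estimators. The answer depends on the matrix $\Gamma$ of coefficients in a regression of reduced-form on first-stage noise. 2SLS is dominated in bias in exactly two cases: $\Gamma$ is a multiple of the identity and the first stage has sufficient effective dimension, or $\Gamma$ is not diagonalizable over the reals. The remaining cases include generic heteroscedasticity with any number of instruments. There, an estimator whose absolute bias is at most a constant multiple of that of 2SLS has exactly the bias of 2SLS.

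## Introduction

Shrinking the first stage can remove part of the bias of the two-stage least-squares (2SLS) estimator. For homoscedastic Normal noise and at least four instruments, Spiess (2017) shows that a James–Stein type first stage, used in a control function, dominates 2SLS in bias. That construction controls for first-stage noise with a single coefficient. When the noise is heteroscedastic or dependent, the coefficient becomes a matrix $\Gamma$. I ask whether some estimator still dominates 2SLS in bias, and I answer this question for every noise covariance.

For independent observations, dominance is a knife-edge property. It requires $\Gamma$ to be a multiple of the identity, so an arbitrarily small amount of heteroscedasticity can destroy it, even if the covariance is known and instruments are many. For dependent observations, dominance returns on an open set of covariances. In particular, if $\Gamma$ has a non-real eigenvalue, an explicit estimator multiplies the 2SLS bias by a Gaussian damping factor.

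Bias therefore behaves differently from squared-error risk. Andrews and Mikusheva (2026) show that, with three or more instruments, 2SLS is dominated in risk for *every* covariance. The obstacle found here is also distinct from the non-existence of unbiased estimators (Hirano and Porter, 2015), which holds under homoscedasticity as well and leaves room for uniform improvement. Unlike Andrews and Armstrong (2017), I do not restrict the sign of the first stage. Unlike Montiel Olea and Pflueger (2013), who use a Nagar approximation under general covariance, I work with the exact bias.

The negative result rests on a division argument. A competitor must be unbiased wherever 2SLS is. I show that this makes the ratio of the two biases an entire function of the parameters. The argument behind Hardy's (1933) uncertainty principle, applied along rational curves in the parameter space, then forces the ratio to equal one.

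Section 1 describes the model. Section 2 states the classification and constructs the dominating estimators. Section 3 studies the zeros of the 2SLS bias, and Section 4 uses them to prove the converse. Section 5 turns to invariance and unknown heteroscedasticity.

## 1. Two-Stage Setup with General Noise Covariance

I consider the model
$$
Y_i=X_i\beta+W_i'\alpha+U_i,\qquad X_i=Z_i'\pi+W_i'\alpha_X+V_i,\qquad i=1,\dots,n,
$$
with scalar $X_i$, fixed controls $W_i$ that include a constant, and $\ell\ge2$ fixed instruments $Z_i$. The noise is jointly Normal with mean zero, and may be heteroscedastic and dependent.

Let the columns of $Q\in\mathbb R^{n\times\ell}$ be an orthonormal basis for the instruments after the controls are partialled out. Write $X=Q'(X_1,\dots,X_n)'$ and $Y=Q'(Y_1,\dots,Y_n)'$. These are the vectors $X_z^*,Y_z^*$ of Spiess (2017), and
$$
\begin{pmatrix}Y\\X\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\beta\mu\\ \mu\end{pmatrix},\Sigma\right),\qquad \Sigma=\begin{pmatrix}\Sigma_{YY}&C\\C'&\Omega\end{pmatrix}.
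$$
The parameter is $(\beta,\mu)\in\mathbb R\times\mathbb R^\ell$. Excluding $\mu=0$ would change nothing, since all biases below are continuous. The matrix $\Sigma$ is positive definite and, until Section 5, known. I write $\bar\omega$ for the largest eigenvalue of $\Omega$.

Put $\Gamma=C\Omega^{-1}$ and $R=Y-\Gamma X$. Then $R$ is independent of $X$, and
$$
R\sim\mathcal N(\eta,S),\qquad \eta=(\beta I-\Gamma)\mu,\qquad S=\Sigma_{YY}-C\Omega^{-1}C'.
$$
The 2SLS estimator is
$$
\hat\beta^{\rm 2SLS}=\frac{X'Y}{\|X\|^2}=d_0(X,R),\qquad d_0(x,r)=\frac{x'(r+\Gamma x)}{\|x\|^2},
$$
and I denote its bias by $b(\beta,\mu)$. Any other fixed positive definite weight matrix reduces to this case by a linear change of coordinates.

An estimator $d$ is a function of $(X,R)$ and, possibly, of independent auxiliary data with a fixed distribution. I call it *moderate* if
$$
\mathrm E_{\mu,\eta}|d|\le K\exp\{K(\|\mu\|^2+\|\eta\|^2)\}\quad\text{for all }(\mu,\eta)\in\mathbb R^{2\ell},\tag{1}
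$$
where the subscripts give the means of $X$ and $R$. Throughout, $K$ is a positive constant that may change from line to line. Each of the following conditions implies (1):

- $d$ has a finite moment of some order $p>1$ at one parameter value (by Hölder's inequality).
- $d$ has a finite mean at one parameter value when $\Sigma$ is replaced by $(1+\epsilon)\Sigma$ for some $\epsilon>0$ (by bounding the ratio of densities).

2SLS is moderate because $\sup_\mu \mathrm E\|X\|^{-1}<\infty$. An estimator with bias $g(\beta,\mu)$ *dominates 2SLS in bias* if $|g|\le|b|$ everywhere, with strict inequality somewhere.

For complex vectors, a prime denotes transposition without conjugation and $\|\cdot\|$ is the Hermitian norm. Dots denote derivatives.

## 2. Bias Dominance and Dominating Estimators

The 2SLS bias is a one-dimensional integral. For $s\in[0,1]$ let
$$
M_s=((1-s)I+s\Omega)^{-1},\qquad D(s)=(1-s)^{\ell/2-1}(\det M_s)^{1/2},\qquad q_s=q_s(\mu)=\tfrac s2\,\mu'M_s\mu .
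$$

**Lemma 1 (Exact bias of 2SLS).** *The function $F(\mu)=\mathrm E[X/\|X\|^2]$ and its Jacobian $H(\mu)$ are*
$$
F=\frac12\int_0^1D(s)M_s\mu\,e^{-q_s}ds,\qquad H=\frac12\int_0^1D(s)\,(M_s-sM_s\mu\mu'M_s)\,e^{-q_s}ds.\tag{2}
$$
*The bias is $b(\beta,\mu)=A(\mu)-\beta B(\mu)$, where $A=\operatorname{tr}(CH)$ and*
$$
B=\operatorname{tr}(\Omega H)=1-\mu'F=1-\int_0^1D(s)\,\frac{q_s}{s}\,e^{-q_s}ds.\tag{3}
$$
*In particular, $A$ and $B$ are entire functions on $\mathbb C^\ell$ bounded by $Ke^{K\|\mu\|^2}$, and $B(0)=1$.*

*Proof.* Combine $\|x\|^{-2}=\frac12\int_0^\infty e^{-t\|x\|^2/2}dt$ with
$$
\mathrm E\big[Xe^{-t\|X\|^2/2}\big]=\det(I+t\Omega)^{-1/2}\,(I+t\Omega)^{-1}\mu\;e^{-t\mu'(I+t\Omega)^{-1}\mu/2}\tag{4}
$$
and substitute $t=s/(1-s)$ to obtain (2). Differentiating the Normal density gives $\mathrm E[(X-\mu)X'/\|X\|^2]=\Omega H$, and taking traces yields (3). Since $\mathrm E[Y-\beta X\mid X]=(\Gamma-\beta I)(X-\mu)$, the bias is $\operatorname{tr}((\Gamma-\beta I)\Omega H)$. ∎

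**Theorem 1 (Classification of bias dominance).** *Let $\ell\ge2$. Some moderate estimator dominates 2SLS in bias if and only if one of the following holds:*

*(a) $\Gamma=\gamma I$ for a scalar $\gamma$, $\ell\ge3$, and $\operatorname{tr}\Omega\ge2\bar\omega$;*

*(b) $\Gamma$ is not diagonalizable over $\mathbb R$.*

*If neither holds, every moderate estimator whose bias satisfies $|g|\le K|b|$ for some constant $K$ has $g\equiv b$.*

With independent observations $C$ is symmetric. Then $\Gamma$ is similar to the symmetric matrix $\Omega^{-1/2}C\Omega^{-1/2}$, so (b) cannot occur. The matrix $\Gamma$ is scalar if the slope of $U_i$ on $V_i$ is the same for all $i$, as in Spiess (2017). Changing the error covariance of one observation with a nonzero row of $Q$ changes $C$ by a rank-one matrix and destroys this property. Case (b) thus requires dependence, such as clustering or serial correlation.

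The threshold in (a) is the one that Bock (1975) found for spherical shrinkage of a Normal mean under squared-error loss.

The next three propositions prove the "if" part. The rest of the theorem is proved in Section 4.

For scalar $\Gamma$, first-stage shrinkage suffices. The control-function estimator with first stage $c(X)X$ and known $\gamma$ is
$$
\hat\beta_c=\gamma+\frac{\hat\beta^{\rm 2SLS}-\gamma}{c(X)}.
$$
The estimator of Spiess (2017) has this form, with $\gamma$ and the noise level estimated from residuals.

**Proposition 1 (Dominance through shrinkage).** *Assume (a), and let $1/c(X)=1+\lambda\|X\|^2/(\|X\|^2+2\bar\omega)^j$. Then $\hat\beta_c$ is moderate. It dominates 2SLS in bias if $j=2$ and $0<\lambda\le2(\operatorname{tr}\Omega-2\bar\omega)$, or if $j=3$ and $\lambda>0$ is small enough.*

*Proof.* The factor $1/c$ is bounded, so $\hat\beta_c$ is moderate. Here $b=(\gamma-\beta)B$, and the bias of $\hat\beta_c$ is $(\gamma-\beta)(B-\lambda\Psi_j)$, where
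$$
\Psi_j=\mathrm E\left[\frac{\mu'X}{(\|X\|^2+2\bar\omega)^{j}}\right].
$$
The function $r\mapsto(r+2\bar\omega)^{-j}$ is a positive mixture of exponentials, so (4) gives $\Psi_j>0$ for $\mu\neq0$. It remains to show that $\lambda\Psi_j<2B$.

The matrix $N=(\operatorname{tr}\Omega)I-2\Omega$ is positive semidefinite and nonzero. For $\ell\ge3$, Stein's (1981) lemma gives $B=\mathrm E[X'NX/\|X\|^4]\ge(\operatorname{tr}\Omega-2\bar\omega)\,\mathrm E\|X\|^{-2}$. It also gives
$$
\Psi_2=\mathrm E\left[\frac{\|X\|^2-\operatorname{tr}\Omega}{(\|X\|^2+2\bar\omega)^2}+\frac{4X'\Omega X}{(\|X\|^2+2\bar\omega)^3}\right]\le \mathrm E\left[\frac1{\|X\|^2+2\bar\omega}\right]<\mathrm E\|X\|^{-2}.
$$
This settles $j=2$. For $j=3$, restricting the expectation for $B$ to $\|X-\mu\|\le1$ shows that $B\ge(1+\|\mu\|)^{-4}/K$, while $\Psi_3\le K(1+\|\mu\|)^{-4}$. ∎

Case (b) uses a different mechanism. For $a\in\mathbb R^\ell$ write $L(a)=\exp(a'X-a'\Omega a/2)$. Completing the square gives
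$$
\mathrm E[L(a)f(X-\Omega a)]=e^{a'\mu}\,\mathrm E[f(X)].\tag{5}
$$
This identity can be used to damp the bias if $a$ tends to point away from $\mu$. A non-real eigenvalue lets us find such an $a$ from $R$ alone. Let $\xi\sim\mathcal N(0,S)$ be independent auxiliary noise. I use it to split $R$ into independent parts, a device taken from Andrews and Armstrong (2017). Averaging over $\xi$ removes the randomization without changing the bias.

**Proposition 2 (Dominance with a non-real eigenvalue).** *Let $w'\Gamma=\gamma w'$ with $\gamma\notin\mathbb R$ and $w=w_1+iw_2\ne0$. Set*
$$
J=\frac{w_1w_2'-w_2w_1'}{\operatorname{Im}\gamma},\qquad t=\frac{(\operatorname{Im}\gamma)^2}{2\,\bar w'Sw},\qquad a=-tJ'(R+\xi).
$$
*The estimator*
$$
\hat\beta=L(a)\,d_0(X-\Omega a,R-\xi)-\int_0^1L(ua)\,a'\{R-\xi+\Gamma(X-u\Omega a)\}\,du
$$
*is moderate and has bias $h(\mu)\,b(\beta,\mu)$, where $0<h(\mu)\le\exp(-t|w'\mu|^2/2)$.*

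*Proof.* The vectors $a$, $R-\xi$ and $X$ are independent. Applying (5) to absolute values yields (1). Applying it to the two terms themselves yields
$$
\mathrm E[\hat\beta\mid a]=e^{a'\mu}(\beta+b)-\int_0^1e^{ua'\mu}\beta\,a'\mu\,du=\beta+e^{a'\mu}b.
$$
Hence $h=\mathrm E[e^{a'\mu}]=\exp(-t\eta'J\mu+t^2\mu'J'SJ\mu)$. Now $J\mu=\operatorname{Im}(\bar w\,w'\mu)/\operatorname{Im}\gamma$ and $w'\eta=(\beta-\gamma)w'\mu$. It follows that $\eta'J\mu=|w'\mu|^2$ and $\mu'J'SJ\mu\le|w'\mu|^2/(2t)$. ∎

The remaining part of (b) concerns a null set of covariances. Its construction is less explicit, and it is not used in the proof of the converse.

**Proposition 3 (Dominance with a Jordan block).** *If $\Gamma$ has a nontrivial Jordan block with a real eigenvalue $\gamma$, some moderate estimator dominates 2SLS in bias.*

*Proof.* Choose a real $\ell\times2$ matrix $w=(w_1,w_2)$ of rank two with $w_1'\Gamma=\gamma w_1'+w_2'$ and $w_2'\Gamma=\gamma w_2'$. Put $x=w'\mu$ and $y=w'\eta$. In the model, $y_1=(\beta-\gamma)x_1-x_2$ and $y_2=(\beta-\gamma)x_2$, so that
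$$
\Delta(x,y):=x_1y_2-x_2(x_2+y_1)=0.
$$
For small $t\in(0,1]$ define entire functions on $\mathbb C^4$ by
$$
\sigma=\frac{\sin(tx_2y_2)}{x_2},\qquad k_0=e^{-ty_2^2}\sigma^{36}x_2^2,\qquad k_1=e^{-ty_2^2}\sigma^{36}x_2y_2 .
$$
In the model, $k_1=(\beta-\gamma)k_0$ and $0\le k_0\le e^{-ty_2^2}(ty_2)^{34}\le1$, with $k_0>0$ almost everywhere. It suffices to find a moderate statistic with mean
$$
k_0\,(\mathrm E[\hat\beta^{\rm 2SLS}]-\gamma)-k_1=k_0b,\tag{6}
$$
since subtracting it from 2SLS leaves the bias $(1-k_0)b$.

*Growth near $\Delta=0$.* Take $(x,y)\in\mathbb C^4$ with $|\Delta|\le1$, and let $r=1+\|\operatorname{Re}x\|+\|y\|$. I claim that $|\operatorname{Im}(x_2y_2)|\le17r^2$. This is clear if $|x_2|\le4r$. Otherwise $|x_1y_2|\ge|x_2|^2/2$, so $|x_1|\ge|x_2|^2/(2r)>8r$ and $|\operatorname{Im}x_1|\ge|x_2|^2/(4r)$. The imaginary part of $\Delta$ gives
$$
|\operatorname{Im}x_1||\operatorname{Re}y_2|\le1+r^2+3r|x_2|\le4r|x_2|.
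$$
Thus $|x_2||\operatorname{Re}y_2|\le16r^2$, and the claim follows.

Consequently $|\sigma|\le\tau e^{17tr^2}$ with $\tau=\min(|x_2|^{-1},|y_2|)$. Since $\tau^3|x_1|\le\tau^2(|x_2|^2+r|x_2|+1)\le3r^2$, we have $\tau^3(1+\|x\|)\le5r^3$. Fix a small $\epsilon>0$ and write $\psi=\|\operatorname{Re}x\|^2+\|y\|^2$. For $t$ small enough,
$$
|k_j|\le K(1+\|x\|)^{-10}e^{\epsilon\psi}\quad\text{on }\{|\Delta|\le1\}.
$$

*Extension.* I use Hörmander (1990, Theorem 4.4.2). If $\Phi$ is plurisubharmonic on $\mathbb C^4$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial u=f$ has a solution with $\int|u|^2e^{-\Phi}(1+\|\cdot\|^2)^{-2}<\infty$.

Take $\Phi=3\epsilon\psi-7\log(K_0+\|x\|^2)$, which is plurisubharmonic for large $K_0$. Take $f=k_j\,\bar\partial(\chi\circ\Delta)/\Delta$, where $\chi$ is smooth, supported in the unit disc, and equal to one near zero. The bound above gives the required integrability. Then $\tilde k_j=(\chi\circ\Delta)k_j-\Delta u$ is entire, equals $k_j$ where $\Delta=0$, and satisfies $\int|\tilde k_j|^2e^{-\Phi}(1+\|\cdot\|^2)^{-4}<\infty$. The mean-value inequality on unit balls gives
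$$
|\tilde k_j|\le K(1+\|x\|)^{-3}e^{2\epsilon\psi}\quad\text{on }\mathbb C^4.
$$

*Estimation.* Fourier inversion in $\operatorname{Im}x$ gives $\tilde k_j(x,y)=\int_{\mathbb R^2}\nu_j(a,y)e^{a'x}da$, with $\nu_j$ entire in $y$. Shifting the inversion contour to $\operatorname{Re}x=a/(4\epsilon)$ shows that
$$
|\nu_j(a,y)|\le K\exp\{2\epsilon\|y\|^2-\|a\|^2/(8\epsilon)\}.
$$
With $\tilde R=R+i\xi$, consider
$$
\operatorname{Re}\int_{\mathbb R^2}L(wa)\Big\{\nu_0(a,w'\tilde R)\big(d_0(X-\Omega wa,\tilde R)-\gamma\big)-\nu_1(a,w'\tilde R)\Big\}\,da .
$$
For small $\epsilon$ this statistic is moderate by (5). The vector $\tilde R-\eta$ is circularly symmetric, so the mean of an integrable entire function of $\tilde R$ is its value at $\eta$. Together with (5), this shows that the statistic has mean (6). ∎

## 3. Zeros of the 2SLS Bias

This section shows that, outside cases (a) and (b), $b$ divides every entire function that vanishes at its real zeros. I use standard facts on analytic sets (Chirka, 1989): decomposition into irreducible components, the identity theorem on a component, and extension of holomorphic functions across sets of codimension two.

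The first step describes $H$ far from the origin. Let
$$
\mathcal E=\{v\in\mathbb C^\ell:v'\Omega^{-1}v=2\},\qquad P(v)=\frac{(v'v)I-2vv'}{(v'v)^2}.
$$

**Lemma 2 (Expansion for complex first stages).** *Fix a real $v_0\in\mathcal E$. As $|z|\to\infty$ in $\mathbb C$, with $\zeta=z^2$,*
$$
H(zv)=\zeta^{-1}\big\{P(v)+O(|\zeta|^{-1})\big\}+(-\zeta)^{1-\ell/2}e^{-\zeta}\big\{\kappa(v)\,\Omega^{-1}vv'\Omega^{-1}+O(|\zeta|^{-1})\big\},\tag{7}
$$
*uniformly over $v\in\mathcal E$ near $v_0$. Here $\kappa$ is continuous and nonzero, and the power is principal, with either boundary value on the cut.*

The first term yields the Nagar approximation of Montiel Olea and Pflueger (2013). The second is negligible for real $z$ but dominates for imaginary $z$.

*Proof.* The map $s\mapsto r=q_s(v)$ fixes $0$ and $1$. Its derivative $v'M_s^2v/2$ is positive on $[0,1]$ when $v=v_0$. For $v$ near $v_0$ it is therefore biholomorphic on a fixed neighborhood of $[0,1]$. Substituting in (2) and straightening the contour gives
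$$
H(zv)=\int_0^1(1-r)^{\ell/2-1}\{a_0(r,v)-\zeta r\,a_1(r,v)\}\,e^{-\zeta r}dr,
$$
with $a_0,a_1$ bounded and holomorphic in $r$ near $[0,1]$. We have $a_0(0,v)=I/v'v$ and $a_1(0,v)=2vv'/(v'v)^2$, and $a_1(1,v)$ is a nonzero multiple of $\Omega^{-1}vv'\Omega^{-1}$.

Suppose $\pm\operatorname{Im}\zeta\ge|\zeta|/2$. Integrate along the polygon through $0$, $\mp i\delta$, $1\mp i\delta$ and $1$, for a small fixed $\delta>0$. Watson's lemma on the two vertical sides gives the two terms of (7). The horizontal side contributes $O(|\zeta|e^{-\delta|\zeta|/2}\max(1,|e^{-\zeta}|))$, which the remainders absorb.

Otherwise $|\operatorname{Re}\zeta|\ge|\zeta|/2$. Watson's lemma at the dominant endpoint of $[0,1]$ then gives one term of (7), and its remainder absorbs the other. ∎

The expansion is local in direction. The next lemma shows that it nevertheless reaches every component of the zero set of $B$.

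**Lemma 3 (Components reach every direction).** *Suppose that $\Omega$ is not a multiple of $I$. Let $\mathcal V$ be an irreducible component of $\{B=0\}\subset\mathbb C^\ell$, and let $v_0\in\mathcal E$ be real. Then $\mathcal V$ contains points $z_nv_n$ with $|z_n|\to\infty$, $v_n\in\mathcal E$ and $v_n\to v_0$.*

*Proof.* Suppose not. In linear coordinates whose last axis is spanned by $v_0$, the hypersurface $\mathcal V$ then lies in a region $|x_\ell|\le K(1+\|(x_1,\dots,x_{\ell-1})\|)$. An analytic hypersurface in such a region is the zero set of a polynomial (Rudin, 1968). I show that $B$ cannot vanish on such a set.

*Reduction to a curve.* Rotate so that $\Omega=\operatorname{diag}(\omega_j)$. Label the coordinates so that the polynomial depends on $\mu_1$ and $\omega_2\ne\omega_1$. Fix $\mu_3,\dots,\mu_\ell$ at values for which it remains nonconstant. As a function of $u=(\mu_1^2,\mu_2^2)/2$, $B$ then vanishes on an algebraic curve.

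A branch of this curve at infinity has a convergent Puiseux expansion $u=z(c+o(1))$, where $z$ is a linear form in $u$ and $c\in\mathbb C^2\setminus\{0\}$. By rescaling $z$, we may multiply $c$ by any nonzero complex number. On the branch $q_s=z\varphi_z(s)$, where
$$
\varphi_z\to\varphi=c_1p_1+c_2p_2,\qquad p_j(s)=\frac{s}{1-s+s\omega_j},
$$
uniformly on a complex neighborhood of $[0,1]$.

*Choice of scale.* I claim that $c$ can be scaled so that $\operatorname{Re}\varphi$ has a unique minimizer $s_*$ on $[0,1]$ and one of the following holds:

1. $s_*=1$ and $\operatorname{Re}\dot\varphi(1)<0$.
2. $\varphi$ is real, $0<s_*<1$, and $\ddot\varphi(s_*)>0$.
3. $\varphi$ is real, $s_*=1$, $\dot\varphi(1)=0<\ddot\varphi(1)$, and $\varphi_z-\varphi=O(1/|z|)$.

If $c_2=0$, or if $c$ is not a multiple of a real vector, we can arrange $\operatorname{Re}c=(-1,0)$. This gives case 1.

Otherwise take $c$ real. The slope $dp_2/dp_1=(1-s+s\omega_1)^2/(1-s+s\omega_2)^2$ has nonvanishing derivative, so we can choose the sign of $c$ to make $d^2\varphi/dp_1^2>0$. If the minimizer is $0$, then $-c$ gives case 1. An interior minimizer gives case 2, and a minimizer at $1$ with $\dot\varphi(1)<0$ gives case 1.

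It remains to treat $\dot\varphi(1)=0$. Then $\dot\varphi<0$ on $[0,1)$. As $z\to-\infty$ we have $\operatorname{Re}q_s\ge|z|s/K$ and $q_s=s\mu'\mu/2+O(|z|s^2)$, and $|\mu'\mu|$ is of exact order $|z|$. Expanding the integrand of $H$ in (2) at $s=0$ gives
$$
0=B=\frac{\mu'\{(\operatorname{tr}\Omega)I-2\Omega\}\mu}{(\mu'\mu)^2}+O(|z|^{-2}).
$$
So the nonzero linear form $\Lambda(u)=\sum_{j\le2}(\operatorname{tr}\Omega-2\omega_j)u_j$ is bounded along this ray. Its Puiseux series thus has no positive powers of $z$. Hence $\Lambda$ is bounded on the whole branch, and $\Lambda(c)=0$. The form $z$ equals one at $c$, so $z$ and $\Lambda$ are independent. Both are bounded at $u-zc$, so $u-zc=O(1)$. This is case 3.

*Contradiction.* In each case, Laplace's method applied to (3) gives, as $z\to+\infty$,
$$
1-B=z\int_0^1D(s)\frac{\varphi_z(s)}{s}e^{-z\varphi_z(s)}ds=(k+o(1))\,\varphi(s_*)\,z^{a}e^{-z\varphi_z(s_z)}
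$$
for some $k\ne0$, some real $a$, and points $s_z\to s_*$. The details are as follows.

- In case 1, take $s_z=1$ and substitute $s=1-x/z$. The limiting integral is $\int_0^\infty x^{\ell/2-1}e^{\dot\varphi(1)x}dx\ne0$.
- In case 2, let $s_z$ be the critical point of $\varphi_z$ near $s_*$. Integrate along the segments from $0$ to $s_z$ to $1$ and rescale by $\sqrt z$. The limit is a Gaussian integral.
- In case 3, take $s_z=1$ and substitute $s=1-x/\sqrt z$. The functions $z(\varphi_z-\varphi)$ are bounded and equicontinuous, so the limiting integral is $\int_0^\infty x^{\ell/2-1}e^{-\ddot\varphi(1)x^2/2}dx>0$.

Dominated convergence applies because $z\operatorname{Re}\{\varphi_z(s)-\varphi_z(s_z)\}\ge z|s-s_z|^j/K-K$ along the path, with $j=1$ in case 1 and $j=2$ otherwise. Finally $\operatorname{Re}\varphi(s_*)<\varphi(0)=0$. Thus $|1-B|\to\infty$ along a curve on which $B=0$, a contradiction. ∎

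**Lemma 4 (Division by the 2SLS bias).** *Suppose that neither (a) nor (b) holds. If $g$ is entire on $\mathbb C^{1+\ell}$ and vanishes at all real zeros of $b$, then $g/b$ is entire.*

*Proof. Case 1: $\Gamma$ is not scalar.* The symmetric part $\tilde C$ of $C$ is not a multiple of $\Omega$. Indeed, if $\tilde C=\gamma\Omega$, then $\Gamma-\gamma I$ would be similar to a real antisymmetric matrix. Since its eigenvalues are real, it would vanish.

I first show that $A$ vanishes identically on no component of $\{B=0\}$.

Suppose $\Omega=\omega I$. Then $F=\phi(t)\mu$ with $t=\mu'\mu/2$ and $\phi$ entire, so
$$
B=1-2t\phi=\omega(\ell\phi+2t\dot\phi),\qquad A=\phi\operatorname{tr}C+\dot\phi\,\mu'\tilde C\mu .
$$
At a zero $t_0$ of $B$, the first expression gives $t_0\phi(t_0)\neq0$, and the second then gives $\dot\phi(t_0)\ne0$. Hence $A$ is nonconstant on the irreducible quadric $\mu'\mu=2t_0$.

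Suppose instead that $\Omega$ is not a multiple of $I$, and that $A$ vanishes on a component. Along the points of Lemma 3, (7) turns $A=B=0$ into two linear equations for the nonzero vector $(\zeta^{-1},(-\zeta)^{1-\ell/2}e^{-\zeta})$. Their determinant vanishes, and so does its limit at $v_0$. Since $v_0$ is arbitrary, homogeneity yields the polynomial identity
$$
v'\{(\operatorname{tr}C)I-2\tilde C\}v\cdot v'\Omega^{-1}v=v'\{(\operatorname{tr}\Omega)I-2\Omega\}v\cdot v'\Omega^{-1}\tilde C\Omega^{-1}v .
$$
The form $v'\Omega^{-1}v$ is irreducible over $\mathbb R$ and does not divide the last factor. Hence, for some real $k$,
$$
(\operatorname{tr}\Omega)I-2\Omega=k\Omega^{-1},\qquad(\operatorname{tr}C)I-2\tilde C=k\Omega^{-1}\tilde C\Omega^{-1}.
$$
The trace of the first equation shows that $k\ge0$, so the linear map $N\mapsto2N+k\Omega^{-1}N\Omega^{-1}$ is injective. It sends both $\Omega$ and $\tilde C$ to multiples of $I$. Thus $\tilde C$ is a multiple of $\Omega$, a contradiction.

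It follows that $\{A=B=0\}$ has codimension at least two. The function $g(A(\mu)/B(\mu),\mu)$ is holomorphic on the connected set $\{B\ne0\}$ and vanishes at its real points, so it vanishes identically. Hence $g/b$ is holomorphic where $B\ne0$. It is also holomorphic near points with $B=0\ne A$. It extends across the remaining set of codimension at least two.

*Case 2: $\Gamma=\gamma I$.* Here $b=(\gamma-\beta)B$. Since $g(\gamma,\cdot)=0$, the function $G=g/(\gamma-\beta)$ is entire. If $\ell=2$ and $\Omega=\omega I$, then (3) gives $B=e^{-\mu'\mu/(2\omega)}$, which has no zeros.

The only other way for (a) to fail is $\operatorname{tr}\Omega<2\bar\omega$. Then $\Omega$ is not a multiple of $I$, and $(\operatorname{tr}\Omega)I-2\Omega$ is nonsingular and indefinite. So $x=\operatorname{tr}(\Omega P(v))$ vanishes at a real $v_0\in\mathcal E$, with nonzero differential along $\mathcal E$. Complete $x$ to holomorphic coordinates $(x,y)$ on $\mathcal E$, centered at $v_0$ and real on real points. By (7),
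$$
\zeta B(zv)=x+O(|\zeta|^{-1})-(-\zeta)^{2-\ell/2}e^{-\zeta}\{2\kappa(v)+O(|\zeta|^{-1})\}.\tag{8}
$$

Fix a small $\epsilon$, then a small $\delta$, then a large $\rho$. The set
$$
\mathcal U=\{z:|z|>\rho,\ |z|^{4-\ell}|e^{-z^2}|<\delta\}
$$
has two connected components, each containing a real ray. For $z\in\mathcal U$ and $\|y\|<\epsilon$, Rouché's theorem shows that (8) has exactly one zero $x=x(z,y)$ in $|x|<\epsilon$, and that this zero is simple. The function $x(z,y)$ is holomorphic and, by uniqueness, real at real arguments. Thus $G$ vanishes on its graph for real $(\beta,z,y)$, and hence for all $(\beta,z,y)$.

Now take any component $\mathcal V$ of $\{B=0\}$. Along the points of Lemma 3 we have $x\to0$, so (8) forces $z_n\in\mathcal U$ eventually. A nonempty open subset of $\mathcal V$ therefore lies on the graph. Consequently $G$ vanishes on $\mathbb C\times\mathcal V$, and $B$ vanishes only to first order along $\mathcal V$. So $G/B$ is entire. ∎

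## 4. Rigidity of the 2SLS Bias

It remains to show that the ratio of biases equals one. I vary $\beta$ while holding the distribution of $R$ fixed.

*Proof of Theorem 1, concluded.* Suppose that neither (a) nor (b) holds, and let $d$ be moderate with bias satisfying $|g|\le K|b|$. The mean $m(\mu,\eta)=\mathrm E_{\mu,\eta}[d]$ extends to an entire function. Taking the modulus of the Normal density gives
$$
|m(\mu,\eta)|\le\exp\Big\{\tfrac12\operatorname{Im}\mu'\,\Omega^{-1}\operatorname{Im}\mu+\tfrac12\operatorname{Im}\eta'\,S^{-1}\operatorname{Im}\eta\Big\}\;\mathrm E_{\operatorname{Re}\mu,\operatorname{Re}\eta}|d|.\tag{9}
$$
The bias $g(\beta,\mu)=m(\mu,(\beta I-\Gamma)\mu)-\beta$ is therefore entire. By Lemma 4, $h=g/b$ is entire, and it is bounded at real arguments.

*Step 1: growth of $h$.* Let $\beta$ lie on a circle so large that $|b(\beta,0)|=|A(0)-\beta|\ge1$. Consider the functions $z\mapsto b(\beta,z\mu)$, $g(\beta,z\mu)$ and $h(\beta,z\mu)$, and take averages over $|z|=2$. By Jensen's formula, the average of $\log^+|1/b|$ is at most that of $\log^+|b|$. By the Poisson inequality, $\log^+|h(\beta,\mu)|$ is then at most three times the average of $\log^+|g|+\log^+|b|$. Now (1), (9) and Lemma 1 give
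$$
|h(\beta,\mu)|\le Ke^{K\|\mu\|^2}.\tag{10}
$$
By the maximum principle in $\beta$, this bound holds for $\beta$ in any bounded set.

*Step 2: a rational curve.* Write $\Gamma=\sum_j\gamma_j\Pi_j$, with distinct real eigenvalues $\gamma_j$ and real spectral projections $\Pi_j$. Fix a real $\eta$ with $\eta'\Omega^{-1}\Pi_j\eta\ne0$ for all $j$. Such $\eta$ are dense, since the $j$th form is positive at nonzero vectors in the range of $\Pi_j$. Set
$$
\mu(\beta)=(\beta I-\Gamma)^{-1}\eta=\sum_j\frac{\Pi_j\eta}{\beta-\gamma_j},\qquad h_\eta(\beta)=h(\beta,\mu(\beta)).
$$
The function $h_\eta$ is holomorphic away from the $\gamma_j$ and bounded for real $\beta$.

Near $\gamma_j$, define $z$ by $z^2=\mu(\beta)'\Omega^{-1}\mu(\beta)/2$. Then $1/z$ is a local coordinate at $\gamma_j$, real for real $\beta$. Moreover $\mu(\beta)=zv$ with $v\in\mathcal E$ and $v=v_0+O(1/|z|)$, where $v_0$ is a nonzero real multiple of $\Pi_j\eta$.

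In $b=\operatorname{tr}((C-\beta\Omega)H)$, the leading coefficient of the exponential term in (7) is
$$
\kappa(v)\,v'\Omega^{-1}(\Gamma-\beta I)v=-\kappa(v)\,v'\Omega^{-1}\eta/z .
$$
By the choice of $\eta$, this has exact order $|z|^{-1}$, while the remainder is $O(|z|^{-2})$. For large $z$ within angle $\pi/8$ of the imaginary axis, we therefore have
$$
|b|\ge|z|^{1-\ell}\,|e^{-z^2}|/K.
$$
On the other hand, $\operatorname{Re}\mu=v_0\operatorname{Re}z+O(1)$ and
$$
\tfrac12\operatorname{Im}\mu'\,\Omega^{-1}\operatorname{Im}\mu=\tfrac12\operatorname{Re}\mu'\,\Omega^{-1}\operatorname{Re}\mu-\operatorname{Re}(z^2).
$$
Since $\eta$ is fixed and real, (1) and (9) give $|g|\le K|e^{-z^2}|e^{K(\operatorname{Re}z)^2}$.

Let $f(z)=z^{1-\ell}h_\eta(\beta)$, which is holomorphic for $|z|\ge\rho$ if $\rho$ is large. The last two bounds show that
$$
|f(z)|\le Ke^{K(\operatorname{Re}z)^2}\tag{11}
$$
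in the sectors around the imaginary axis. Outside these sectors, (11) follows from (10). In addition, $f$ is bounded on the real axis.

*Step 3: removing the singularities.* This step is Hardy's argument. For $0<\theta<\pi/2$ put $\epsilon=(K/2)\cot\theta$, with $K$ as in (11). On the boundary of $\{|z|>\rho,\ 0<\arg z<\theta\}$, the function $f(z)e^{i\epsilon z^2}$ is bounded by a constant that does not depend on $\theta$. It has order at most two, and the opening is less than $\pi/2$. By the Phragmén–Lindelöf principle, the same bound holds inside.

Letting $\theta\to\pi/2$ shows that $f$ is bounded in the first quadrant. The other quadrants follow by reflection. So $h_\eta$ has at most a pole at $\gamma_j$. Since $h_\eta$ is bounded for real $\beta$, the singularity is removable.

*Step 4: conclusion.* The function $h_\eta$ is now entire. As $|\beta|\to\infty$ we have $\mu(\beta)=O(1/|\beta|)$, so both $g$ and $b$ equal $-\beta+O(1)$, and $h_\eta\to1$. By Liouville's theorem, $h_\eta\equiv1$. The real points $(\beta,\mu(\beta))$ obtained in this way are dense in the parameter space, so $g\equiv b$. ∎

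## 5. Invariance and Unknown Heteroscedasticity

The estimators of Section 2 retain the translation invariance emphasized by Spiess (2017). Replacing $Y$ by $Y+\beta_0X$, with the induced change in $\Sigma$, adds $\beta_0I$ to $\Gamma$ and leaves $R$, $S$ and $w$ unchanged. Each estimator then increases by $\beta_0$. For Proposition 2 this follows from $\int_0^1L(ua)\,a'(X-u\Omega a)\,du=L(a)-1$. The negative result assumes no invariance.

In a general heteroscedastic design, the sample may contain information beyond $(X,Y)$, and Theorem 1 does not cover estimators that use it. For grouped data, as in judge designs, this restriction disappears. If the group covariances are unknown, so does the growth condition.

**Corollary 1 (No uniform bias reduction with grouped data).** *Let the sample consist of $\ell+1\ge3$ groups, with group indicators as instruments and a constant as the only control. Let the reduced-form errors $(U_i+\beta V_i,V_i)$ be independent across $i$ and Normal, with covariance $\Sigma_j$ in group $j$. Let the regression coefficients be unrestricted, and let $(\Sigma_0,\dots,\Sigma_\ell)$ range over an open set $\mathcal O$ of tuples of positive definite matrices.*

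*Suppose that a function of the full sample has a finite mean, and absolute bias at most a constant multiple of that of 2SLS, at all parameter values. Then its bias equals that of 2SLS at all parameter values.*

*Proof.* First fix covariances in $\mathcal O$ for which $\Gamma$ is not scalar. Since $C$ is symmetric, neither (a) nor (b) holds.

The sample is equivalent to $(X,Y,T)$, where $T$ consists of the within-group deviations and the two grand means net of their linear regression on $(X,Y)$. The statistic $T$ is independent of $(X,Y)$. Its distribution depends on the coefficients only through the mean of its last two components. For each $(\beta,\mu)$, that mean is a one-to-one function of the two intercepts, with range $\mathbb R^2$. Holding it fixed at an arbitrary value makes $T$ auxiliary data in the sense of Section 1.

Since $\mathcal O$ is open, the estimator remains integrable when all covariances are multiplied by $1+\epsilon$ for small $\epsilon>0$. It is therefore moderate, and Theorem 1 gives equality of the biases.

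If $\Gamma$ is scalar, a small change in the off-diagonal entry of $\Sigma_0$ changes $C$ by a rank-one matrix and makes $\Gamma$ non-scalar. Both biases are continuous in the covariances, by dominated convergence against the inflated density. Equality thus extends to all of $\mathcal O$. ∎

The set $\mathcal O$ may be an arbitrarily small neighborhood of a homoscedastic model. Any estimator that strictly reduces bias in that model, including the estimator of Spiess (2017), must then have unbounded bias relative to 2SLS over the neighborhood.

## Conclusion

Whether the bias of 2SLS can be reduced uniformly is decided by the control-function matrix $\Gamma$ and, when $\Gamma$ is scalar, by the effective dimension of the first stage. With independent observations, first-stage shrinkage achieves dominance whenever any moderate estimator based on the reduced-form estimates does. Under generic heteroscedasticity none does, although 2SLS remains inadmissible under squared-error loss.

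These results concern bias at every parameter value. They do not rule out lower average or worst-case bias under heteroscedasticity, and they make no claim about the variance of the dominating estimators.
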